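# Secret Key Generation Through a Relay: Spare Uplink Rate and the Limiting Rate Region of Sources With Random Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users with correlated sources each send one message to an untrusted relay. After a single broadcast from the relay, they must agree on a key that is hidden from it. In the scheme of Kittichokechai, Schaefer and Caire, uplink rate in excess of the broadcast rate goes unused. We ask what this spare rate is worth.

In our scheme, the users carry their bin indices in the *order* of uploaded source blocks, and the relay broadcasts the matching between the two lists. For every finite source with positive $H(X|Y)$, $H(Y|X)$ and $I(X;Y)$, this achieves a polyhedral region determined by these three numbers. Consider now a source that is uniform on the edges of a large random bipartite graph, with polynomially large degrees and inverse density. We prove that, with high probability, the polyhedron is the entire four-dimensional rate region up to $o(1)$ bits of key rate. For point–line pairs in a projective plane, the gap is below three bits. The region for a trusted relay is determined to the same accuracy.

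## I. Introduction

A server that connects two devices can do more than forward their messages. If it is given enough data, it can compute a short reply that serves both. In key generation this creates a conflict, since the data that let the server compute may also reveal the key to it.

Kittichokechai, Schaefer and Caire [1] modeled this situation with two uplinks of rates $R_1,R_2$ and a broadcast link of rate $R_c$. Their relay broadcasts the modulo sum of two bin indices. The resulting key rate stops growing once the uplinks are as fast as the broadcast link, as their Fig. 2(b) shows. We ask how much key a further uplink bit buys, and how many such bits make up for the lack of trust.

In this work, we answer both questions for sources with random or expanding support. Put $\theta_1=I(X;Y)/H(X|Y)$ and $\theta_2=I(X;Y)/H(Y|X)$. Whenever these ratios are positive and finite, the key rate

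$$C^*=\min\big\{I(X;Y),\ \theta_1R_1+\theta_2R_2,\ \theta_1R_1+\theta_2R_c,\ \theta_1R_c+\theta_2R_2,\ (1+\theta_1+\theta_2)R_c\big\}\tag{1}$$

is achievable in the one-round model of [1]. No scheme exceeds $C^*$ by more than a single-letter constant $\Delta$ of the source. We show that $\Delta\to0$ in probability for random supports with polynomially large degrees and inverse density. For a general source $\Delta$ may be large, and the exact region remains open.

We also treat the trusted relay, whose region is found in [1] for unlimited uplinks. We determine it within $\Delta$ for all link rates. For positive link rates and $C^*<I(X;Y)$, the two formulas coincide exactly when the uplinks are faster than the broadcast link by factors of at least $H(X)/I(X;Y)$ and $H(Y)/I(X;Y)$.

Key agreement by public discussion goes back to [2], [3]. Its communication cost is studied in [4], [5], and with an omniscient helper in [6]. A relay that learns only a sum appears in secure compute-and-forward [7], [8]. Like Körner–Marton coding [9], that technique relies on additive structure. We use permutations instead, together with two known facts: correlated databases can be matched at rates up to the mutual information [10] (see [11] for exact matching), and an unordered list is cheaper to describe than an ordered one [12].

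Our converse follows [4] in conditioning on the key and a transcript, and it uses the additivity of the tension region [13]. Pairs with poorly extractable mutual information were constructed by Muchnik [14], with logarithmic precision. They are related to graph expansion and key agreement in [15], and [16] bounds the extension profile of expanders. We know of no earlier improvement on the bounds of [1] for the relay model itself.

Section II gives the bounds for the untrusted relay and a binary example. Section III bounds the gap $\Delta$, and Section IV treats the trusted relay. Notation follows [17], and logarithms are binary unless written $\ln$.

## II. Key Generation With an Untrusted Relay

### A. Problem Formulation

Let $(X^n,Y^n)$ be i.i.d. according to $P_{X,Y}$ on finite alphabets. Write

$$h_1=H(X|Y),\qquad h_2=H(Y|X),\qquad I_0=I(X;Y),\qquad \theta_i=I_0/h_i .$$

We assume throughout that $h_1,h_2,I_0>0$. The next two definitions are those of [1].

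**Definition 1.** A code of length $n$ consists of deterministic maps that produce

- uplink messages $W_1=f_1(X^n)\in\mathcal W_1$ and $W_2=f_2(Y^n)\in\mathcal W_2$,
- a broadcast message $W_c=f_r(W_1,W_2)\in\mathcal W_c$,
- keys $K_1=g_1(W_c,X^n)$ and $K_2=g_2(W_c,Y^n)$. ◊

**Definition 2.** A tuple $(R_1,R_2,R_c,R_k)\in\mathbb R_+^4$ is *achievable* if, for every $\delta>0$ and all large $n$, some code satisfies

$$\Pr(K_1\ne K_2)\le\delta,\qquad \log|\mathcal W_i|\le n(R_i+\delta)\ \ (i=1,2,c),\qquad H(K_1)\ge n(R_k-\delta),$$

$$I(K_1,K_2;W_1,W_2)\le n\delta.\tag{2}$$

The largest achievable $R_k$ is denoted by $C=C(R_1,R_2,R_c)$. ◊

### B. Results

**Theorem 1 (Inner Bound).** Let $\gamma\in[0,1]$, and let $P_QP_{X,Y}P_{U_1|X,Q}P_{U_2|Y,Q}$ be a distribution on finite alphabets. Put $r_1=(1-\gamma)I(X;U_1|Y,Q)$ and $r_2=(1-\gamma)I(Y;U_2|X,Q)$. A tuple is achievable if

$$\begin{aligned}
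R_i&\ge r_i+\gamma h_i,\qquad i=1,2,\\
R_c&\ge\max\{r_1,\ r_2,\ \gamma I_0\},\\
R_k&\le(1-\gamma)I(X,Y;U_1,U_2|Q)-r_1-r_2+\gamma I_0 .
\end{aligned}$$

*Proof.* On a fraction $1-\gamma$ of the samples, the users form bin indices as in [1]. They cut the other samples into short blocks and upload the blocks in an order that encodes the bin indices. The relay uses the correlation to match the two lists, and it broadcasts the matching. Each user knows one of the two orders and so learns the other. Appendix A gives the details. ∎

**Remark 1.**

1) With $\gamma=0$ we recover the inner bound of [1, Theorem 1].

2) Time sharing would add $\gamma I_0$ to the broadcast rate. Here it enters through a maximum, because one broadcast permutation does three jobs. It delivers the first bin index, it delivers the second, and it hides their common part from the relay.

**Corollary 1.** $C\ge C^*$, where $C^*$ is given by (1).

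*Proof.* Let $\bar R_i=\min\{R_i,R_c\}$ and

$$k_i=\theta_i\bar R_i\quad(i=1,2),\qquad k_0=\min\{R_c,\ \theta_1(R_1-\bar R_1),\ \theta_2(R_2-\bar R_2)\}.$$

Checking the cases $R_c\le\min\{R_1,R_2\}$ and $R_c>\min\{R_1,R_2\}$ gives

$$C^*=\min\{I_0,\ k_1+k_2+k_0\}.\tag{3}$$

If the sum exceeds $I_0$, scale the three numbers down until it equals $I_0$. Take $\gamma=k_0/I_0$. Choose $Q$ so that $(U_1,U_2)=(X,\emptyset)$ on a fraction $k_1/I_0$ of all samples and $(U_1,U_2)=(\emptyset,Y)$ on a fraction $k_2/I_0$. Let both be constant otherwise. Then $r_i=k_i/\theta_i\le R_c$, $r_i+\gamma h_i=(k_i+k_0)/\theta_i\le R_i$, and $\gamma I_0\le R_c$. The key rate is $k_1+k_2+k_0$. ∎

For the converse, define

$$\Delta=\sup_{P_{V|X,Y}}\big\{I_0-I(X;Y|V)-\theta_1I(X;V|Y)-\theta_2I(Y;V|X)\big\},\tag{4}$$

where $V$ is finite-valued. The expression vanishes when $V$ is $X$, $Y$ or a constant. Thus $\Delta\ge0$ measures how much any other $V$ improves on these choices.

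**Theorem 2 (Outer Bound).** $C\le\min\{I_0,\ C^*+\Delta\}$.

*Proof.* The messages on any two of the three links form a two-party discussion from which both users obtain the key. This gives the first four terms of (1). The broadcast alone gives the fifth. See Appendix B. ∎

**Remark 2.**

1) Taking $V=(U_1,U_2)$ in (4) shows that every tuple in the inner bound of [1] satisfies
$$R_k\le\theta_1\bar R_1+\theta_2\bar R_2+\Delta.\tag{5}$$
The right side is concave in the link rates, so (5) also covers the convex hull. When $\Delta$ is small, the term $k_0$ in (3) is therefore the value of the spare uplink rate. Each further key bit costs $1/\theta_i$ spare bits on uplink $i$, for both $i=1$ and $i=2$. At most $R_c$ key bits can be bought in this way.

2) Theorem 2 holds with the same proof for deterministic protocols with any finite number of rounds through the relay, where each rate counts all traffic on its link. Further rounds thus gain at most $\Delta$.

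3) The outer bound of [1, Theorem 2] allows any $P_{U_1,U_2|X,Y}$. If $U_1$ is a uniform pad and $U_2$ is the encryption of $(X,Y)$ with that pad, the bound admits the tuple $(0,0,0,H(X,Y))$. This is why a different converse is needed.

### C. Example and Discussion

For binary symmetric sources, the scheme is exactly optimal on part of the boundary.

**Corollary 2.** Let $(X,Y)$ be a doubly symmetric binary source with $h_1=h_2=h\in(0,1)$, and let $R_c\ge h(1-h)/(2-h)$. The key rate $I_0=1-h$ is achievable if and only if

$$R_1+R_2\ge h,\qquad R_1+R_c\ge h,\qquad R_2+R_c\ge h .$$

*Proof.* Sufficiency is Corollary 1 with $\theta_1=\theta_2=(1-h)/h$. For necessity we use a result of Tyagi [4, Theorem 3 and Section V-A]: for this source, every finite-round public discussion that yields a secret key of rate $1-h$ has total rate at least $h$. Each of $(W_1,W_2)$, $(W_1,W_c)$ and $(W_2,W_c)$ is such a discussion. For example, User 2 can compute $W_c$ after hearing $W_1$. ∎

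For $h=1/2$, the link rates $(1/3,1/3,1/6)$ give the full key rate $1/2$, and none of the three can be lowered. The scheme of [1] uses at most $R_c$ on each uplink, so it needs $R_c\ge1/4$ however fast the uplinks are.

## III. Sources With Random or Expanding Support

We now let $(X,Y)$ be uniform on a set $E\subseteq\mathcal X\times\mathcal Y$, viewed as a bipartite graph. The graph is fixed and known to all parties, and $C$ refers to i.i.d. samples from it.

**Theorem 3 (Random Support).** Fix $\kappa>0$. Let $q=|\mathcal X||\mathcal Y|\to\infty$, and let $p$ vary with the alphabets so that

$$\min\{p|\mathcal X|,\ p|\mathcal Y|,\ 1/p\}\ge q^\kappa .$$

Let $E$ contain each pair independently with probability $p$. Then, with probability tending to one,

$$h_1=\log(p|\mathcal X|)+o(1),\qquad h_2=\log(p|\mathcal Y|)+o(1),\qquad I_0=\log(1/p)+o(1),$$

and $\Delta=o(1)$. Consequently $C=C^*+o(1)$, uniformly in $(R_1,R_2,R_c)$.

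*Proof.* We bound $\Delta$ by a norm of the adjacency matrix. Up to a factor $1+o(1)$, this norm is attained by the whole graph and by the stars at its vertices. These correspond to constant $V$, to $V=X$ and to $V=Y$. See Appendix C. ∎

The error is additive, while the three entropies are of order $\log q$ and may have any fixed positive ratios. In this limit, (1) is the best guarantee that the three entropies can give.

The next result supplies explicit sources. It is a version of the spectral bounds of [15], [16] with an explicit constant.

**Theorem 4 (Expanding Support).** Let $|\mathcal X|=|\mathcal Y|$, and let $E$ be $d$-regular with $1<d<|\mathcal X|$. Let $\lambda$ be the second largest singular value of its biadjacency matrix, and put $\theta=\theta_1=\theta_2$. Then

$$\Delta\le(1+2\theta)\log\Big(1+(\lambda^2/d)^{\theta/(1+2\theta)}\Big).$$

For a uniformly chosen incident point and line in a projective plane of order $k$, we have $\Delta<3$, and $C$ is within three bits of

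$$\min\{\log(k+1),\ R_1+R_2,\ R_1+R_c,\ R_2+R_c,\ 3R_c\}.\tag{6}$$

*Proof.* We bound the same norm by interpolation. See Appendix D. ∎

As an illustration, take $R_1=R_2=\beta R_c$ as in [1, Fig. 2(b)], on a plane with $\log(k+1)\ge3R_c$. Within three bits, $C$ equals $\min\{2\beta,\ \beta+1,\ 3\}R_c$. By (5), the scheme of [1] gives at most $2R_c+3$. The true key rate continues to grow beyond $\beta=1$ with half its earlier slope, and it saturates at $\beta=2$.

## IV. Trusted Relay With Rate-Limited Uplinks

In the trusted model of [1], constraint (2) is replaced by $I(K_1,K_2;W_c)\le n\delta$. Let $C_t$ be the largest achievable key rate.

### A. Result

**Theorem 5.** Let $\rho_i=\min\{R_i,R_c,h_i\}$ and

$$C_t^*=\min\{I_0,\ \theta_1\rho_1+\theta_2\rho_2\}+\min\{\rho_1,\rho_2\}.$$

Then $C_t^*\le C_t\le C_t^*+\Delta$. The gap is $o(1)$ with high probability for the sources of Theorem 3, and it is below three bits for projective planes.

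*Proof.* The users exchange bin indices through a modulo sum and then hash against the broadcast only. The converse is the one-link case of the argument for Theorem 2. See Appendix E. ∎

### B. Comparison With the Untrusted Relay

Section IV-B of [1] asks whether a trusted relay should decode before it broadcasts. By Theorem 5, no relay operation improves on the modulo sum by more than $\Delta$. For the sources of Section III it is the untrusted relay that gains from computing.

Suppose that all link rates are positive and $C^*<I_0$. Then $\rho_i=\bar R_i$, and

$$C_t^*-C^*=\min\{R_1,R_2,R_c\}-k_0 .$$

This difference vanishes if and only if

$$R_1\ge\frac{H(X)}{I(X;Y)}R_c\qquad\text{and}\qquad R_2\ge\frac{H(Y)}{I(X;Y)}R_c .$$

The true loss $C_t-C$ is within $\Delta$ of $C_t^*-C^*$.

## Appendix A: Proof of Theorem 1

Fix a small $\epsilon>0$. We write $\delta_\epsilon$ for any quantity that vanishes when $n\to\infty$ and then $\epsilon\to0$. The samples are split into two independent parts. If $\gamma=1$, the first part is omitted and the bin indices are empty. If $\gamma=0$, the second part is omitted and $\ell_i'=0$ below.

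*Binning part.* On the first $\lfloor(1-\gamma)n\rfloor$ samples, fix a typical time-sharing sequence and use Wyner–Ziv coding in both directions, as in [1]. User $i$ selects a codeword $\mathbf U_i$ with a bin index $M_i$ of $\ell_i\le n(r_i+\delta_\epsilon)$ bits. Let $\mathcal G_0$ be the event that

- the sources, the codewords and the time-sharing sequence are jointly typical, and
- each user can decode the other's codeword from its bin index.

By the covering, Markov and packing lemmas [17], there are deterministic codes with $\Pr(\mathcal G_0)\to1$. Counting the source pairs that are jointly typical with two given codewords gives

$$\Pr(\mathbf U_1=\mathbf u_1,\mathbf U_2=\mathbf u_2,\mathcal G_0)\le2^{-n((1-\gamma)I(X,Y;U_1,U_2|Q)-\delta_\epsilon)}.\tag{7}$$

*Matching part.* Let $m=\lceil(\log n)/(I_0-2\epsilon)\rceil$ and $N=\lfloor\gamma n/m\rfloor$. From the remaining samples, form $N$ pairs of blocks $(\mathbf X_j,\mathbf Y_j)$ of length $m$. Then

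$$N\le2^{m(I_0-2\epsilon)},\qquad N=o(n),\qquad N\log N=n\gamma(I_0-2\epsilon)+o(n).$$

Since $k!\ge(k/e)^k$ and $k\log(eN/k)\le N\log e$ for $1\le k\le N$, we also have

$$\log k!\ge k\log N-2N,\qquad 0\le k\le N.\tag{8}$$

Call two blocks $\mathbf x,\mathbf y$ *linked* if

$$P^m_{X,Y}(\mathbf x,\mathbf y)\ge2^{m(I_0-\epsilon)}P_X^m(\mathbf x)P_Y^m(\mathbf y).$$

Call an index $j$ *good* if $\mathbf X_j$ and $\mathbf Y_j$ are linked to each other and to no other block. A true pair is linked with probability $1-o(1)$ by the law of large numbers. Two independent blocks are linked with probability at most $2^{-m(I_0-\epsilon)}$. Hence $j$ fails to be good with probability at most $o(1)+2\cdot2^{-m\epsilon}=o(1)$.

Let $\mathcal G_1$ be the event that

- at most $\epsilon N$ indices are not good, and
- the log-probabilities of the $mN$ samples under $P_X$, $P_Y$ and $P_{X,Y}$ are within $mN\epsilon$ of their means.

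Markov's inequality and the law of large numbers give $\Pr(\mathcal G_1)\to1$.

*Encoding.* Split $M_i=(M_i',M_i'')$, where $M_i'$ has $\ell_i'=\min\{\ell_i,\lfloor\log N!\rfloor\}$ bits. Let $N_i\le N$ be the least positive integer with $N_i!\ge2^{\ell_i'}$. Fix an injection from $\ell_i'$-bit strings to permutations of $[1:N_i]$.

User 1 defines a permutation $\pi_1$ of $[1:N]$ and the list

$$L_1=(\mathbf X_{\pi_1(1)},\dots,\mathbf X_{\pi_1(N)}).$$

On $[1:N_1]$, $\pi_1$ is the permutation assigned to $M_1'$. On $[N_1+1:N]$, it puts the remaining blocks in lexicographic order, with ties broken by index. User 2 defines $\pi_2$ and $L_2$ in the same way.

**Lemma 1.** On $\mathcal G_1$, the list $L_i$ belongs to a fixed set $\mathcal L_i$ with $\log|\mathcal L_i|\le\ell_i'+n(\gamma h_i+\delta_\epsilon)$.

*Proof.* Take $i=1$ and put $k=\lceil(N-N_1-\epsilon N)^+\rceil$. Let $\mathcal L_1$ consist of the lists that have $P_X^{mN}$-probability at least $2^{-mN(H(X)+\epsilon)}$ and whose last $N-N_1$ entries are sorted and contain at least $k$ distinct values. Blocks with good indices are distinct, so $L_1\in\mathcal L_1$ on $\mathcal G_1$.

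Rearranging the last $N-N_1$ entries of a member of $\mathcal L_1$ gives at least $k!$ sequences of the same probability. Different members give disjoint sets of sequences, since sorting recovers the member. Thus

$$|\mathcal L_1|\,k!\le2^{mN(H(X)+\epsilon)}.$$

By (8) and the minimality of $N_1$, we have $N_1\log N\le\ell_1'+\log N+2N$. Applying (8) again,

$$\log k!\ge(N-N_1-\epsilon N)\log N-2N\ge n(\gamma I_0-\delta_\epsilon)-\ell_1' .$$

The claim follows from $H(X)-I_0=h_1$. ∎

Color the permutations of $[1:N]$ so that distinct permutations differing in at most $2\epsilon N$ places have different colors. A greedy coloring $\chi$ uses at most $2^NN^{2\epsilon N}\le2^{n\delta_\epsilon}$ colors. User $i$ sends

$$W_i=\big(\text{index of }L_i\text{ in }\mathcal L_i,\ M_i'',\ \chi(\pi_i)\big),$$

with a default index if $L_i\notin\mathcal L_i$. By Lemma 1,

$$\log|\mathcal W_i|\le n(r_i+\gamma h_i+\delta_\epsilon).\tag{9}$$

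*Relay mapping.* The relay pairs position $s$ of $L_1$ with position $s'$ of $L_2$ if the two entries are linked to each other and to no other entry. These pairs form a partial matching. By a fixed rule, the relay extends it to a permutation $\tau$ with $\tau(s')=s$ on every pair. It broadcasts

$$W_c=\big(\tau,\ M_1''\oplus M_2'',\ \chi(\pi_1),\ \chi(\pi_2)\big),$$

where the shorter summand is padded with zeros. Therefore

$$\log|\mathcal W_c|\le\log N!+\max_i(\ell_i-\ell_i')+n\delta_\epsilon\le n\big(\max\{r_1,r_2,\gamma I_0\}+\delta_\epsilon\big).$$

*Decoding.* Assume that $\mathcal G=\mathcal G_0\cap\mathcal G_1$ occurs. For each good $j$ we have $\tau(\pi_2^{-1}(j))=\pi_1^{-1}(j)$. Hence $\pi_1\circ\tau$ differs from $\pi_2$ in at most $\epsilon N$ places. Only one permutation of color $\chi(\pi_2)$ is this close to $\pi_1\circ\tau$, so User 1 finds $\pi_2$ exactly. It reads $M_2'$ from $\pi_2$, obtains $M_2''$ from the sum, and decodes $\mathbf U_2$. User 2 proceeds in the same way from $\pi_2\circ\tau^{-1}$. Both users now know

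$$Z=(\mathbf U_1,\mathbf U_2,\pi_1,\pi_2).$$

*Analysis of key rate and leakage.* We use privacy amplification [18] in the following form.

**Lemma 2.** Let $Z$ and $W\in\mathcal W$ be finite random variables with $\Pr(Z=z,W=w,\mathcal G)\le2^{-\xi}$ for all $z,w$. For every $\ell$, there is a map $\phi$ to $\ell$-bit strings with

$$\big\|P_{\phi(Z),W}-\mathrm{Unif}\times P_W\big\|_1\le2\Pr(\mathcal G^c)+\sqrt{|\mathcal W|\,2^{\ell-\xi}} .$$

*Proof.* Choose $\phi$ uniformly at random. The quantity $\Pr(\phi(Z)=k,W=w,\mathcal G)$ has mean $2^{-\ell}\Pr(W=w,\mathcal G)$. Its variances, summed over all $(k,w)$, total at most $\sum_{z,w}\Pr(Z=z,W=w,\mathcal G)^2\le2^{-\xi}$. Cauchy–Schwarz over the $2^\ell|\mathcal W|$ pairs bounds the expected total deviation by the square root in the claim. The event $\mathcal G^c$ adds at most $2\Pr(\mathcal G^c)$. ∎

Take $W=(W_1,W_2)$. On $\mathcal G$, the pair $(Z,W)$ determines both codewords and all samples of the matching part. By (7) and the independence of the two parts, Lemma 2 applies with

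$$\xi=n\big((1-\gamma)I(X,Y;U_1,U_2|Q)+\gamma H(X,Y)-\delta_\epsilon\big).$$

Choose $\ell=\lfloor\xi-\log(|\mathcal W_1||\mathcal W_2|)-n\epsilon\rfloor$. By (9) and $H(X,Y)-h_1-h_2=I_0$, we have $\ell\ge n(R_k-\delta_\epsilon)$. We may assume $R_k>0$, so that $\ell>0$.

The distance in Lemma 2 tends to zero and $\ell=O(n)$. Hence $K=\phi(Z)$ satisfies $H(K|W)\ge\ell-o(n)$. Each user applies $\phi$ to its estimate of $Z$, so $\Pr(K_1=K_2=K)\to1$. Fano's inequality gives $H(K_1)\ge\ell-o(n)$ and

$$I(K_1,K_2;W)\le I(K;W)+H(K_1,K_2|K)=o(n).$$

Letting $\epsilon\to0$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

The following lemma is a case of the additivity of tension [13]. We include its short proof.

**Lemma 3.** For every finite $V$ jointly distributed with $(X^n,Y^n)$,

$$nI_0-I(X^n;Y^n|V)\le\theta_1I(X^n;V|Y^n)+\theta_2I(Y^n;V|X^n)+n\Delta .$$

*Proof.* Let $V_j=(V,X^{j-1},Y^{j-1})$. The chain rule gives $I(X^n;Y^n|V)\ge\sum_jI(X_j;Y_j|V_j)$. Since the source is memoryless,

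$$I(X^n;V|Y^n)=\sum_j\big[H(X_j|Y_j)-H(X_j|V,X^{j-1},Y^n)\big]\ge\sum_jI(X_j;V_j|Y_j).$$

The same holds with $X$ and $Y$ exchanged. Now apply (4) to each $V_j$ and sum. ∎

Consider a code that satisfies Definition 2. Given $Y^n$, the key $K_1$ takes at most $|\mathcal X|^n$ values. Fano's inequality therefore gives

$$H(K_1|W_c,Y^n)\le n\epsilon,\qquad\text{where }\epsilon=1/n+\delta\log|\mathcal X|.$$

Let $F$ be one of $(W_1,W_2)$, $(W_1,W_c)$, $(W_2,W_c)$ and $W_c$. Each is a function of $(W_1,W_2)$ and determines $W_c$. Put $D(F)=I(X^n;Y^n|F)-nI_0$. Then

$$\begin{aligned}
n(R_k-2\delta)&\overset{(a)}\le H(K_1|F)\\
&\overset{(b)}\le I(K_1;Y^n|F)+n\epsilon\\
&\overset{(c)}=D(F)+nI_0-I(X^n;Y^n|F,K_1)+n\epsilon\\
&\overset{(d)}\le D(F)+\min\big\{nI_0,\ \theta_1H(F|Y^n)+\theta_2H(F|X^n)+n\Delta\big\}+(1+\theta_1)n\epsilon .
\end{aligned}\tag{10}$$

Here $(a)$ uses the rate and leakage constraints, $(b)$ is Fano's inequality, and $(c)$ holds because $K_1$ is a function of $(F,X^n)$. Step $(d)$ is Lemma 3 with $V=(F,K_1)$, for which $H(V|X^n)=H(F|X^n)$ and $H(V|Y^n)\le H(F|Y^n)+n\epsilon$.

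All messages are functions of $(W_1,Y^n)$, and also of $(W_2,X^n)$. Moreover, $W_1$ is a function of $X^n$ and $W_2$ is a function of $Y^n$. These facts give the entropy columns of the following table. Each entry is an upper bound after division by $n$, up to an additive $\delta$.

| $F$ | $H(F\mid Y^n)$ | $H(F\mid X^n)$ | $D(F)$ |
|---|---|---|---|
| $(W_1,W_2)$ | $R_1$ | $R_2$ | $0$ |
| $(W_1,W_c)$ | $R_1$ | $R_c$ | $0$ |
| $(W_2,W_c)$ | $R_c$ | $R_2$ | $0$ |
| $W_c$ | $R_c$ | $R_c$ | $R_c$ |

It remains to justify the last column. In the first three rows, each message in $F$ is a function of one source sequence and the earlier messages in $F$. Conditioning on such a message cannot increase the conditional mutual information of $X^n$ and $Y^n$, so $D(F)\le0$. In the last row, $I(X^n;Y^n|W_c)\le I(X^n;Y^n,W_c)$ and the symmetric inequality give

$$D(W_c)\le\min\{H(W_c|Y^n),\ H(W_c|X^n)\}.\tag{11}$$

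Substitute the four rows into (10), and let $n\to\infty$ and then $\delta\to0$. This proves the theorem. For several rounds, let $W_i$ collect all messages on link $i$ and list the messages in $F$ in order of time. Every step above remains valid. ∎

## Appendix C: Proof of Theorem 3

Since $\theta_ih_i=I_0$, definition (4) can be written as

$$\Delta=\sup_V\big\{\theta_1H(X|Y,V)+\theta_2H(Y|X,V)-I(X;Y|V)\big\}-I_0 .\tag{12}$$

We use one direction of the standard duality between entropy inequalities and norm inequalities [19].

**Lemma 4.** Let $(X,Y)$ be supported on $E$. For $t_1,t_2>0$, put $\sigma=1+t_1+t_2$ and $s_i=1-t_i/\sigma$. Let

$$\Phi=\max_{\mu,\nu}\sum_{(x,y)\in E}\mu(x)^{s_1}\nu(y)^{s_2},$$

where $\mu$ and $\nu$ are probability vectors. Then, for every $V$,

$$t_1H(X|Y,V)+t_2H(Y|X,V)-I(X;Y|V)\le\sigma\log\Phi .$$

*Proof.* Condition on $V=v$, and let $P'$ be the conditional law, with marginals $\mu,\nu$. The left side becomes

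$$\sigma\big[H(P')-s_1H(\mu)-s_2H(\nu)\big]=\sigma\,\mathbb E_{P'}\log\frac{\mu(X)^{s_1}\nu(Y)^{s_2}}{P'(X,Y)} .$$

Apply Jensen's inequality and average over $v$. ∎

*Properties of the graph.* Put $d_1=p|\mathcal X|$, $d_2=p|\mathcal Y|$, $\eta=1/\ln q$ and $\Gamma=2\ln^2q$. Let $e(A,B)$ be the number of edges in $A\times B$. With probability tending to one, the following hold.

- (P1) Every $y$ has degree in $(1\pm\eta)d_1$, and every $x$ has degree in $(1\pm\eta)d_2$.
- (P2) Two distinct vertices of $\mathcal Y$ have at most $q^{-\kappa/2}d_1$ common neighbors. Two distinct vertices of $\mathcal X$ have at most $q^{-\kappa/2}d_2$.
- (P3) For all $A\subseteq\mathcal X$ and $B\subseteq\mathcal Y$, $\ e(A,B)\le(1+\eta)p|A||B|+\Gamma(|A|+|B|)$.

By the Chernoff bound, a given vertex violates (P1) with probability at most $2\exp(-\eta^2q^\kappa/3)$. In (P2), the threshold is at least $q^{\kappa/2}$ and exceeds the mean by a factor of at least $q^{\kappa/2}$. For large $q$, a given pair therefore violates it with probability at most $2^{-q^{\kappa/2}}$. Union bounds prove both properties.

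For (P3), we have $\mathbb E\exp(\eta\,e(A,B))\le\exp(\eta(1+\eta)p|A||B|)$. So a given pair of sets violates (P3) with probability at most $q^{-2(|A|+|B|)}$. The sum over nonempty $A,B$ is at most $(\sum_{j\ge1}q^{-j})^2\to0$.

From now on we assume (P1)–(P3). All asymptotic terms are uniform for fixed $\kappa$.

*Reduction to a norm.* The three entropy estimates in the theorem follow from (P1). Apply Lemma 4 with

$$t_i=\frac{\log(1/p)}{\log d_i}\in[\kappa,1/\kappa].$$

Then $\theta_i=t_i+o(1/\log q)$, and $\sigma$ is bounded. The exponents $s_1,s_2$ stay away from $0$ and $1$, and $s_1+s_2=1+1/\sigma$. With $\Lambda=p^{-1/\sigma}\ge q^{\kappa/\sigma}$, we have

$$d_1^{1-s_1}=d_2^{1-s_2}=p\,|\mathcal X|^{1-s_1}|\mathcal Y|^{1-s_2}=\Lambda.\tag{13}$$

The entropies in (12) are at most $\log q$, so $\Delta\le\sigma\log(\Phi/\Lambda)+o(1)$. It suffices to show that $\Phi\le(1+o(1))\Lambda$.

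*Splitting the vertices.* Fix $\mu,\nu$, and put $f=\mu^{s_1}$ and $g=\nu^{s_2}$. Hölder's inequality gives

$$\sum_{x\in A}f(x)\le|A|^{1-s_1}\mu(A)^{s_1},\tag{14}$$

and likewise for $g$.

Let $T=2^{\sqrt{\log q}}$. This grows faster than any power of $\log q$ and more slowly than any power of $q$. Call a vertex *heavy* if its mass under $\mu$ or $\nu$ exceeds $1/T$, and *light* otherwise. Each side has at most $T$ heavy vertices.

Divide the light vertices of $\mathcal X$ into $\mathcal X_0,\mathcal X_1,\mathcal X_2$, according to whether they have no heavy neighbor, exactly one, or at least two. Divide those of $\mathcal Y$ in the same way. By (P1) and (P2),

$$|\mathcal X_1\cup\mathcal X_2|\le2Tp|\mathcal X|,\qquad|\mathcal X_2|\le T^2q^{-\kappa/2}d_1,\tag{15}$$

and similarly for $\mathcal Y$. We bound $\sum_Ef(x)g(y)$ over four classes of edges.

*1) Both ends are heavy.* These edges contribute at most $T^2=o(\Lambda)$.

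*2) One end is heavy and the other is in $\mathcal X_2$ or $\mathcal Y_2$.* By (13)–(15), the edges that meet $\mathcal X_2$ contribute at most

$$T|\mathcal X_2|^{1-s_1}\le T^3q^{-\kappa(1-s_1)/2}\Lambda=o(\Lambda).$$

The edges that meet $\mathcal Y_2$ are bounded in the same way.

*3) One end is heavy and the other is in $\mathcal X_1$ or $\mathcal Y_1$.* For heavy $y$, let $A_y$ be its set of neighbors in $\mathcal X_1$. These sets are disjoint. By (P1), (13) and (14), the edges from $y$ to $A_y$ contribute at most

$$(1+\eta)\Lambda\,\mu(A_y)^{s_1}\nu(y)^{s_2}.$$

For heavy $x$, the sets $B_x\subseteq\mathcal Y_1$ are defined and treated symmetrically.

*4) Both ends are light.* Let $A(u)$ be the set of light $x$ with $f(x)>u$, and let $B(v)$ be the set of light $y$ with $g(y)>v$. The contribution of this class equals

$$\int_0^\infty\!\!\int_0^\infty e(A(u),B(v))\,dv\,du .$$

By (P1), $e(A,B)\le\min\{2d_2|A|,\ 2d_1|B|\}$. Together with (P3), this gives

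$$e(A,B)\le(1+\eta)p|A||B|+\min\{\Gamma|B|,\ 2d_2|A|\}+\min\{\Gamma|A|,\ 2d_1|B|\}.\tag{16}$$

By (14) and (15),

$$\int_0^\infty|A(u)|\,du=\sum_{x\text{ light}}f(x)\le|\mathcal X|^{1-s_1}\big(\mu(\mathcal X_0)^{s_1}+o(1)\big),$$

and similarly for $B(v)$. By (13), the first term of (16) therefore integrates to at most

$$(1+\eta)\Lambda\,\mu(\mathcal X_0)^{s_1}\nu(\mathcal Y_0)^{s_2}+o(\Lambda).$$

Next, $|A(u)|\le u^{-1/s_1}$ and $|B(v)|\le v^{-1/s_2}$, and $A(u)$ is empty for $u\ge T^{-s_1}$. The second term of (16) thus integrates to at most

$$\begin{aligned}
\int_0^{T^{-s_1}}\!\!\int_0^\infty\min\{\Gamma v^{-1/s_2},\ 2d_2u^{-1/s_1}\}\,dv\,du
&=\frac{\Gamma^{s_2}(2d_2)^{1-s_2}}{1-s_2}\int_0^{T^{-s_1}}u^{-(1-s_2)/s_1}\,du\\
&=\frac{s_1\sigma}{1-s_2}\,\Gamma^{s_2}(2d_2)^{1-s_2}\,T^{-1/\sigma}\\
&=o(\Lambda).
\end{aligned}$$

The third term is symmetric.

*Combining the classes.* We have shown that

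$$\sum_{(x,y)\in E}f(x)g(y)\le(1+\eta)\Lambda\sum_{(A,B)}\mu(A)^{s_1}\nu(B)^{s_2}+o(\Lambda),$$

where $(A,B)$ ranges over the pairs $(A_y,\{y\})$, $(\{x\},B_x)$ and $(\mathcal X_0,\mathcal Y_0)$. The first components of these pairs are disjoint, and so are the second components. Since $s_2\ge1-s_1$, Hölder's inequality gives

$$\sum_{(A,B)}\mu(A)^{s_1}\nu(B)^{s_2}\le\sum_{(A,B)}\mu(A)^{s_1}\nu(B)^{1-s_1}\le1 .$$

Hence $\Phi\le(1+o(1))\Lambda$ and $\Delta=o(1)$. The statement about $C$ follows from Corollary 1 and Theorem 2. ∎

## Appendix D: Proof of Theorem 4

Apply Lemma 4 with $t_1=t_2=\theta$, so that $\sigma=1+2\theta$ and $s_1=s_2=s\in(1/2,1)$. Put $p=d/|\mathcal X|$ and $\Lambda=p^{-1/\sigma}$. Then (13) holds with $d_1=d_2=d$, and $\sigma\log\Lambda=I_0$. By (12), $\Delta\le\sigma\log(\Phi/\Lambda)$.

Write the biadjacency matrix as $pJ+M$, where $J$ is the all-ones matrix. By (13) and (14), the part $pJ$ contributes at most $\Lambda$ to $\Phi$. We have $\|M\|_{1\to\infty}\le1$ and $\|M\|_{2\to2}=\lambda$. The Riesz–Thorin theorem gives

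$$\|M\|_{1/s\to1/(1-s)}\le\lambda^{2(1-s)}.$$

The vectors $\mu^s$ and $\nu^s$ have unit $\ell^{1/s}$ norm. Hence

$$\Phi\le\Lambda+\lambda^{2(1-s)}=\Lambda\big(1+(\lambda^2/d)^{1-s}\big).$$

Since $1-s=\theta/(1+2\theta)$, this is the first claim.

A projective plane of order $k$ has $d=k+1$, $|\mathcal X|=k^2+k+1$ and $\lambda^2=k$. Thus $\theta<1$ and $\lambda^2<d$, which gives $\Delta<3$. Let $G$ denote (6). A termwise comparison with (1) gives $\theta G\le C^*\le G$. Also,

$$(1-\theta)G\le(1-\theta)\log d=\log(d^2/|\mathcal X|)<1 .$$

Therefore $G-1<C<G+3$. ∎

## Appendix E: Proof of Theorem 5

*Achievability.* Let $\alpha_i=\rho_i/h_i\le1$. Take $Q=(Q_1,Q_2)\in\{0,1\}^2$ with

$$\Pr(Q_i=1)=\alpha_i,\qquad\Pr(Q_1=Q_2=1)=(\alpha_1+\alpha_2-1)^+ .$$

Let $U_1=X$ when $Q_1=1$, let $U_2=Y$ when $Q_2=1$, and let them be constant otherwise. Use the scheme of Appendix A with $\gamma=0$. Then $r_i=\rho_i$, the broadcast rate is $\max\{\rho_1,\rho_2\}$, and

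$$I(X,Y;U_1,U_2|Q)=\rho_1+\rho_2+I_0\min\{1,\ \alpha_1+\alpha_2\}.$$

Apply Lemma 2 with $Z=(\mathbf U_1,\mathbf U_2)$, with $W=W_c$, and with $\xi$ given by (7). As in Appendix A, this yields the key rate

$$I(X,Y;U_1,U_2|Q)-\max\{\rho_1,\rho_2\}=C_t^* .$$

*Converse.* For $F=W_c$, the derivation of (10) uses only the trusted-relay leakage constraint. Moreover,

$$H(W_c|Y^n)\le\min\{H(W_1),\ H(W_c),\ H(X^n|Y^n)\}\le n(\rho_1+\delta),$$

and likewise $H(W_c|X^n)\le n(\rho_2+\delta)$. Substituting these bounds into (10) and (11) and passing to the limit gives

$$R_k\le\min\{\rho_1,\rho_2\}+\min\{I_0,\ \theta_1\rho_1+\theta_2\rho_2+\Delta\}\le C_t^*+\Delta .\qquad∎$$

## References

[1] K. Kittichokechai, R. F. Schaefer, and G. Caire, "Secret key generation through a relay," arXiv:1607.07674, 2016.

[2] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

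[3] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. I. Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] H. Tyagi, "Common information and secret key capacity," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1304.2444.

[5] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," arXiv:1601.00899, 2016.

[6] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with one communicator and a one-shot converse via hypercontractivity," arXiv:1504.05526, 2015.

[7] X. He and A. Yener, "Strong secrecy and reliable Byzantine detection in the presence of an untrusted relay," arXiv:1004.1423, 2010.

[8] S. Vatedka, N. Kashyap, and A. Thangaraj, "Secure compute-and-forward in a bidirectional relay," arXiv:1206.3392, 2012.

[9] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

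[10] F. Shirani, S. Garg, and E. Erkip, "A concentration of measure approach to database de-anonymization," in *Proc. IEEE ISIT*, 2019.

[11] D. Cullina, P. Mittal, and N. Kiyavash, "Fundamental limits of database alignment," arXiv:1805.03829, 2018.

[12] L. R. Varshney and V. K. Goyal, "Toward a source coding theory for sets," in *Proc. Data Compression Conf.*, 2006.

[13] V. M. Prabhakaran and M. M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] An. A. Muchnik, "On common information," *Theoret. Comput. Sci.*, vol. 207, 1998.

[15] G. Caillat-Grenier, A. Romashchenko, and R. Zyavgarov, "Common information in well-mixing graphs and applications to information-theoretic cryptography," arXiv:2405.05831, 2024.

[16] R. Matveev and A. Romashchenko, "Beyond mutual information: Extension profiles and shape functions of random variable pairs," arXiv:2606.23849, 2026.

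[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[18] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[19] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.
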